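\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newenvironment{pf}[1]{\smallskip\noindent\textit{#1:}\enspace}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE \bf A short proof of linear convergence for distributed ADMM with variable local work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Freris gave an explicit linear rate for a distributed ADMM in which agents participate at random and solve their sub-problems to different accuracies. We derive this rate from two inequalities, one for the agents and one for the network, whose coupling terms cancel on addition. The first absorbs the error of the local solver into the gradient. The second expands a single square and holds from an arbitrary state, so that random participation costs only one more identity. The proof is self-contained, recovers the stated constant, and yields a two-term rate that is at least as good. We also make precise the conventions under which the theorem is true, and show by examples why they are needed.
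\end{abstract}

\section{INTRODUCTION}

When a network of devices fits a common model, devices of unequal power will do unequal amounts of work between two messages, and some will miss a round altogether. A convergence guarantee has to cover both effects. The underlying problem is
\begin{equation}\label{eq:problem}
\underset{s\in\R^d}{\text{minimize}}\quad \sum_{i=1}^n f_i(s)+r(s),
\end{equation}
where agent $i$ holds the smooth, strongly convex loss $f_i$, and $r$ is a convex regularizer.

Linear convergence of the Alternating Direction Method of Multipliers (ADMM) is usually shown by combining a descent inequality with a spectral bound on the multipliers \cite{deng,shi}. This scheme was extended to one inexact local step in \cite{druid,hippo}. Yu and Freris \cite{yu} extended it to an agent-dependent number of steps in their method DRUID-VL. Their Theorem~1 is our subject, and we know of no later proof of it. Three things make their argument long:
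\begin{enumerate}
\item \emph{the local error is carried throughout}, and enters both the descent inequality and the multiplier bound;
\item \emph{five blocks of variables are tracked separately}, each with its own three-point identity, and the resulting coefficients must then be matched;
\item \emph{relations among the blocks must be maintained}, although partial participation breaks some of them. The asynchronous case is referred to \cite{druid}.
\end{enumerate}

We instead treat agents and network as two dissipative systems in feedback. This viewpoint has been applied to ADMM in \cite{nishihara,notarnicola}. We also use the Douglas--Rachford variable of \cite{eckstein} and the probability-weighted norm of \cite{iutzeler,combettes}.

\noindent\textbf{Contributions:}
\begin{enumerate}
\item We show that the inexact gradient obeys the same coercivity inequality as the exact one, at no cost beyond the terms already present in the rate. The local error therefore never reaches the network (\textit{Lemma}~\ref{lem:agent}).
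\item We handle all network variables at once, from any state, by expanding one square (\textit{Lemma}~\ref{lem:network}).
\item We obtain the theorem of \cite{yu}, including its asynchronous case, and a rate with two terms in place of five (\textit{Theorem}~\ref{thm:main}, \textit{Corollary}~\ref{cor:rate}).
\end{enumerate}

The statement in \cite{yu} needs interpretation in three places. Its constants $c_i$ are contraction factors of the local solvers, which need not exist for every loss. Its asynchronous rounds must be understood as masked updates of the analyzed variables, as in \cite{hippo}; for the node-based dual update printed in \cite[Algorithm~1]{yu}, the asynchronous claim is false. Finally, the optimal multiplier need not be unique and has to be specified. Section~\ref{sec:examples} gives an example for each point.

\section{PRELIMINARIES}

\subsection{Problem Formulation}

The agents are the vertices of a graph $\mathcal G=([n],\mathcal E)$, with an orientation fixed on each edge and neighborhoods $\mathcal N_i$. For $x=[x_1;\dots;x_n]\in\R^{nd}$, let $f(x):=\sum_i f_i(x_i)$.\footnote{The factor $1/n$ in the objective of \cite{yu} is absorbed into $f_i$, as it is in the updates and the proof given there.} On the edge $(i,j)$, set $(E_sx)_{ij}=x_i-x_j$ and $(E_ux)_{ij}=x_i+x_j$. One agent $q$ handles the regularizer, and $S^\top x:=x_q$. Define
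\[
K:=[E_s;S^\top],\qquad G:=[E_u;K].
\]
Let $\sigma$ be the least positive eigenvalue of $KK^\top$ and $\sigma_u$ the largest eigenvalue of $E_u^\top E_u$; these are $\sigma^+_{\min}$ and $\sigma^{L_u}_{\max}$ in \cite{yu}. On a connected graph $K$ is injective, so
\begin{equation}\label{eq:spectral}
\|Ka\|\ge\sqrt\sigma\,\|a\|,\qquad \|K^\top b\|\ge\sqrt\sigma\,\|b\|
\end{equation}
for all $a$ and all $b\in\operatorname{range}K$.

\subsection{ADMM Formulation}

The constraints $x_i=z_{ij}=x_j$ and $x_q=\theta$ carry the multipliers $\pm\alpha_{ij}$ and $\lambda$, and the penalties $\mu_z$ and $\mu_\theta$. As in the proof in \cite{yu}, we take $\mu_z=2\mu_\theta$, and we write $\mu:=\mu_\theta$. The state is $v:=[x;z;\alpha;\theta;\lambda]$. We group its network variables as
\[
w:=[\alpha;\lambda],\quad u:=[2z;0;\theta],\quad y:=[0;w/\mu],
\]
where the blocks of $u$ and $y$ match those of $Gx$. With $\Gamma:=\operatorname{diag}(\epsilon_i)\otimes I_d\succ0$, the matrix $\cH:=\operatorname{diag}(\Gamma,2\mu_zI,2\mu_z^{-1}I,\mu I,\mu^{-1}I)$ of \cite{yu} gives
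\begin{equation}\label{eq:norm}
\|v\|_\cH^2=\|x\|_\Gamma^2+\mu U,\qquad U:=\|u\|^2+\|y\|^2 .
\end{equation}
Up to a constant, the primal sub-problem at $v$ has objective
\begin{equation}\label{eq:Phi}
\Phi(s):=f(s)+\tfrac\mu2\|Gs-u+y\|^2+\tfrac12\|s-x\|_\Gamma^2 .
\end{equation}
Since $G^\top G$ is diagonal, $\Phi(s)=\sum_i\Phi_i(s_i)$. Here $\nabla^2\Phi_i=\nabla^2f_i+a_iI$ with $a_i:=\epsilon_i+\mu_z|\mathcal N_i|+\delta_{iq}\mu$. The minimizer of $\Phi_i$ is denoted by $x_i^\sharp$.

The set $\mathcal V^\star$ of primal-dual solutions is defined by
\[
x=\mathbf 1\otimes\theta,\quad 2z=E_ux,\quad \nabla f(x)=-K^\top w,\quad \lambda\in\partial r(\theta).
\]
Summing the third condition over the agents gives $\lambda=-\sum_i\nabla f_i(\theta)$, so $\theta$ is the unique minimizer of \eqref{eq:problem}. As $K^\top$ is onto, $\mathcal V^\star$ is nonempty. It is an affine space along which only $\alpha$ varies, by arbitrary elements of $\ker E_s^\top$.

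\section{ALGORITHM}

A \emph{full round} maps $v$ to $\hat v$. Agent $i$ starts at $x_i$, takes $E_i\ge1$ steps of a possibly randomized solver on $\Phi_i$, and obtains $\hat x_i$. Then
\begin{equation}\label{eq:round}
\begin{aligned}
\hat z&=\tfrac12E_u\hat x, & \hat\theta&=\operatorname{prox}_{r/\mu}(\hat x_q+\lambda/\mu),\\
\hat\alpha&=\alpha+\mu E_s\hat x, & \hat\lambda&=\lambda+\mu(\hat x_q-\hat\theta).
\end{aligned}
\end{equation}
This is the synchronous round of \cite{yu}. All that we need from it is
\begin{equation}\label{eq:facts}
\hat u+\hat y=G\hat x+y,\quad \hat\lambda\in\partial r(\hat\theta),\quad \hat\alpha-\alpha\in\operatorname{range}E_s.
\end{equation}

For an \emph{asynchronous round}, the state space is split into $\cH$-orthogonal blocks. The next state $v^{t+1}$ agrees with $\hat v$ on a random set of blocks and with $v=v^t$ on the rest. If block $k$ is refreshed with probability $\pi_k$, let $P$ act on it as multiplication by $\pi_k$, so that
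\[
\|v\|_{\cH P^{-1}}^2=\textstyle\sum_k\pi_k^{-1}\|v_{(k)}\|_\cH^2 .
\]
Suppose that agent $i$ is active with probability $p_i$. In both of the following splittings, $\min_k\pi_k=\min_ip_i$.

\emph{Coordinate blocks.} Agent $i$ refreshes $x_i$, agent $q$ also refreshes $(\theta,\lambda)$, and $(z_{ij},\alpha_{ij})$ is refreshed when $i$ or $j$ is active. This is the model of \cite[(22)--(23)]{hippo}.

\emph{Agent blocks.} On the edge $(i,j)$, put $\omega_{ij}:=z_{ij}+\alpha_{ij}/\mu_z$ and $\omega_{ji}:=z_{ij}-\alpha_{ij}/\mu_z$; such half-edge variables appear in \cite{arock,bastianello}. The edge contributes $\mu_z(\|\omega_{ij}\|^2+\|\omega_{ji}\|^2)$ to \eqref{eq:norm}. For either order of $i$ and $j$, \eqref{eq:round} reads
\[
\hat\omega_{ij}=\hat x_i+\tfrac12(\omega_{ij}-\omega_{ji}).
\]
Let block $i$ consist of $x_i$ and $(\omega_{ij})_{j\in\mathcal N_i}$, together with $(\theta,\lambda)$ if $i=q$. Then $P=\operatorname{diag}(p_i)$ literally. Only active agents solve a sub-problem, and one broadcast of $\hat x_i$ lets both ends of each edge update their copies of $\omega_{ij}$.

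\section{CONVERGENCE ANALYSIS}

Below, $\E$ is conditional on the past of the current round. Proofs are collected in the Appendix.

\begin{assumption}\label{as:graph}
$\mathcal G$ has a single connected component.
\end{assumption}
\begin{assumption}\label{as:convex}
Each $f_i$ is $C^2$ with $m_fI\preceq\nabla^2f_i\preceq M_fI$, where $m_f>0$. The function $r$ is proper, closed, and convex.
\end{assumption}
\begin{assumption}\label{as:mask}
The set of refreshed blocks is independent of the past and of the local solvers, and $p_{\min}:=\min_k\pi_k>0$.
\end{assumption}
\begin{assumption}\label{as:solver}
The numbers $c_i\in(0,1)$ are contraction factors of the local solvers:
\[
\E\|\hat x_i-x_i^\sharp\|^2\le c_i^{E_i}\|x_i-x_i^\sharp\|^2 .
\]
\end{assumption}

The last inequality is what defines the constants $c_i$ in the rate of \cite{yu}, where it is quoted from \cite{roosta} for sub-sampled Newton steps with large batches. We verify it directly, under a condition that Section~\ref{sec:examples} shows cannot be dropped.\footnote{We mean Newton steps on $\Phi_i$, as described in \cite[Lemma~1]{yu}. The gradient printed in \cite[(10)]{yu} freezes the penalty terms at $x_i$. \textit{Theorem}~\ref{thm:main} covers that variant too whenever it satisfies \textit{Assumption}~\ref{as:solver}.}

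\begin{lemma}\label{lem:newton}
Let agent $i$ take steps $s\mapsto s-(H+a_iI)^{-1}\nabla\Phi_i(s)$, where each $H$ is a sampled Hessian with $m_fI\preceq H\preceq M_fI$. If $a_i>M_f-2m_f$, then \textit{Assumption}~\ref{as:solver} holds for every $c_i\in(0,1)$ with $\sqrt{c_i}\ge(M_f-m_f)/(m_f+a_i)$.
\end{lemma}

Following \cite{yu}, let $\epsilon_{\max}:=\max_i\epsilon_i$ and $M:=M_f+\mu_z\max_i|\mathcal N_i|+\mu+\epsilon_{\max}$. Pick $\xi_i\in(0,c_i^{-1}-1)$ and set
\[
\tau_i:=\frac{(1+\xi_i^{-1})M^2c_i^{E_i}}{1-(1+\xi_i)c_i^{E_i}} .
\]
The parameters are required to admit a number $\zeta$ with
\begin{equation}\label{eq:zeta}
\frac{m_f+M_f}{2m_fM_f}<\zeta<\min_i\frac{\epsilon_i}{\tau_i}.
\end{equation}
We abbreviate $h:=(m_f+M_f)/2$ and
\[
\kappa:=\frac{m_fM_f}{h}-\frac1\zeta>0,\qquad
\ell:=h+\max_i\frac{\epsilon_i^2}{\epsilon_i-\zeta\tau_i}.
\]

\emph{Normalization.} Fix a state $v$, and let $v^\circ$ be the point of $\mathcal V^\star$ nearest to $v$ in the $\cH$-norm. Then $w-w^\circ\perp\ker K^\top$. Move the origin to $v^\circ$, subtracting from $f$ and $r$ the linear functions with gradients $\nabla f(x^\circ)$ and $\lambda^\circ$. Next divide $f,r,\Gamma,w,\zeta^{-1}$ and both penalties by $\mu$, which divides $\tau_i$ by $\mu^2$. These changes preserve the form of the round, the assumptions, and the rate \eqref{eq:eta} below. For the next two lemmas we may thus suppose that
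\begin{equation}\label{eq:normal}
\mu=1,\ \ \nabla f(0)=0,\ \ 0\in\partial r(0),\ \ w\in\operatorname{range}K .
\end{equation}

The agents and the network interact through $\hat x$ and
\[
\psi:=-G^\top(G\hat x-u+y).
\]

\begin{lemma}[Agents]\label{lem:agent}
Under \eqref{eq:zeta} and \eqref{eq:normal},
\[
\E\big[\|\hat x\|_\Gamma^2+\kappa\|\hat x\|^2\big]\le\|x\|_\Gamma^2+\E\big[2\ip{\hat x}{\psi}-\ell^{-1}\|\psi\|^2\big].
\]
\end{lemma}

\begin{lemma}[Network]\label{lem:network}
Let $n\ge2$, and let $\eta>0$ satisfy $\eta(\ell+\sigma_u+\frac12)\le\frac34\sigma$. Under \eqref{eq:normal}, for every $\hat x$,
\[
(1+\eta)\hat U\le U+\eta(\sigma_u+2)\|\hat x\|^2-2\ip{\hat x}{\psi}+\ell^{-1}\|\psi\|^2 .
\]
\end{lemma}

Adding the two inequalities eliminates $\psi$ and leads to the result of \cite{yu}.

\begin{theorem}\label{thm:main}
Let \textit{Assumptions}~\ref{as:graph}--\ref{as:solver} and \eqref{eq:zeta} hold, and put
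\begin{equation}\label{eq:eta}
\begin{aligned}
\eta:=\min\Big\{&\min_i\frac{\mu\sigma(\epsilon_i-\zeta\tau_i)}{5(\tau_i+\epsilon_i^2)},\ \frac{\kappa}{\epsilon_{\max}+\mu(\sigma_u+2)},\\
&\frac25\,\frac{\mu\sigma}{m_f+M_f},\ \frac{\sigma}{5\max\{1,\sigma_u\}},\ \frac12\Big\}.
\end{aligned}
\end{equation}
For any state $v^t$, let $v^\star$ be the point of $\mathcal V^\star$ nearest to $v^t$ in the $\cH P^{-1}$-norm. Then
\[
\E\|v^{t+1}-v^\star\|_{\cH P^{-1}}^2\le\Big(1-\frac{\eta\,p_{\min}}{1+\eta}\Big)\|v^t-v^\star\|_{\cH P^{-1}}^2 .
\]
\end{theorem}

\begin{remark}
The point $v^\star$ is independent of $t$ if $\mathcal G$ is a tree, since it is then unique. It is also independent of $t$ if $P=I$, by the last relation in \eqref{eq:facts}. In every case the mean squared distance to $\mathcal V^\star$ contracts by the stated factor, and $x^t$ converges linearly in mean square to the common $x^\star$. No initialization is required. By contrast, the proof in \cite{yu} uses $2z^t=E_ux^t$ and $\lambda^t\in\partial r(\theta^t)$.
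\end{remark}

\begin{corollary}\label{cor:rate}
For $n\ge2$, \textit{Theorem}~\ref{thm:main} remains true with $\eta$ replaced by
\[
\min\Big\{\frac{\kappa}{\epsilon_{\max}+\mu(\sigma_u+2)},\ \frac{3\mu\sigma}{4\ell+\mu(4\sigma_u+2)}\Big\}\ge\eta .
\]
For fixed $\zeta$ and $\tau_i$, the choice $\epsilon_i=2\zeta\tau_i$ minimizes $\ell$ and gives $\ell=h+4\zeta\max_i\tau_i$.
\end{corollary}

\section{EXAMPLES}\label{sec:examples}

The following examples justify our reading of the theorem. They play no part in its proof.

\emph{Local contraction is not automatic.} Let $d=1$ and $m_f<M_f$. Let $f_i''$ equal $M_f$ on $(-\infty,0]$ and $m_f$ on $[1,\infty)$, and be linear in between. Start at $x_i=1$, with multipliers for which $x_i^\sharp=-R$. As $R\to\infty$, a full-batch Newton step multiplies the error by a factor tending to $-(M_f-m_f)/(m_f+a_i)$. If $a_i<M_f-2m_f$, the step therefore increases the error, and no $c_i<1$ exists for $E_i=1$.

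\emph{The node-based dual update can fail.} In \cite[Algorithm~1]{yu}, agent $i$ stores $\phi_i=(E_s^\top\alpha)_i$ and changes it only when active. This destroys the relation $\sum_i\phi_i=0$. Take two agents with $d=1$, $f_i(s)=s^2/2$, $r=0$, and $q=\mu=\epsilon_i=E_i=1$. The Newton steps are exact, so the $c_i$ may be taken as small as we like. If agent~1 alone is active twice, $(x_1,x_2,\phi_1,\phi_2,\theta,\lambda)$ can evolve as
\begin{align*}
(0,1,1,-1,1,6)&\mapsto(-1,1,-1,-1,5,0)\\
&\mapsto(1,1,-1,-1,1,0).
\end{align*}
The last state is fixed under every activation, whereas the minimizer is $0$. For independently active agents with $p_2<1$, this path has positive probability, so mean-square convergence fails. A similar failure of asynchronous EXTRA is reported in \cite{wu}. Agent blocks avoid it with the same messages.

\emph{The optimal multiplier must be allowed to move.} Let $\nu$ be a direction of $\mathcal V^\star$, and fix any $v^\star\in\mathcal V^\star$. By \eqref{eq:facts}, the sequence $\ip{\nu}{P^{-1}(v^t-v^\star)}_\cH$ is a martingale. Unless it is constant, it cannot tend to $0$ in mean square. On a triangle with coordinate blocks and equal $p_i$, it changes whenever agent~1 alone is active and $\hat x_2\ne\hat x_3$. No single $v^\star$ then serves for all $t$.

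\section{CONCLUSION}

The linear rate of \cite{yu} follows from one inequality for the agents, one for the network, and an averaging identity. The local solvers affect the network only through the two numbers $\kappa$ and $\ell$. The same rate therefore holds for any solver with the given contraction factors and any $\cH$-orthogonal scheme of partial updates.

\appendix

\begin{pf}{Proof of \textbf{Lemma}~\ref{lem:newton}}
Let $\bar H$ be the average of $\nabla^2f_i$ over the segment from $x_i^\sharp$ to $s$. Then $\nabla\Phi_i(s)=(\bar H+a_iI)(s-x_i^\sharp)$, so a step multiplies $s-x_i^\sharp$ by $(H+a_iI)^{-1}(H-\bar H)$. This matrix has norm at most $(M_f-m_f)/(m_f+a_i)$.
\end{pf}

\begin{pf}{Proof of \textbf{Lemma}~\ref{lem:agent}}
We prove the inequality for one agent, omit its index, and sum over the agents at the end. Put $\delta:=\hat x-x$ and $e:=\nabla\Phi(\hat x)$. By \eqref{eq:Phi},
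\[
\psi=g+\epsilon\delta,\qquad\text{where}\quad g:=\nabla f(\hat x)-e .
\]

The residual is bounded as in \cite{yu}. With $\Delta:=\E\|\hat x-x^\sharp\|^2$, \textit{Assumption}~\ref{as:solver} and Young's inequality give $\Delta\le c^E[(1+\xi^{-1})\E\|\delta\|^2+(1+\xi)\Delta]$. As $\nabla\Phi$ is $M$-Lipschitz and vanishes at $x^\sharp$,
\begin{equation}\label{eq:residual}
\E\|e\|^2\le M^2\Delta\le\tau\,\E\|\delta\|^2 .
\end{equation}

Let $k:=(M_f-m_f)/2$, so that $k^2/h+1/\zeta=h-\kappa$. Since $\|\nabla^2f-hI\|\le k$ and $\nabla f(0)=0$, we have $\|g-h\hat x\|\le k\|\hat x\|+\|e\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:disc}
\|g-h\hat x\|^2\le(h-\kappa)\big(h\|\hat x\|^2+\zeta\|e\|^2\big).
\end{equation}
Expanding the left side and dividing by $h$ gives
\begin{equation}\label{eq:coercive}
\kappa\|\hat x\|^2+h^{-1}\|g\|^2\le2\ip{\hat x}{g}+\zeta\|e\|^2 .
\end{equation}
(This is an inexact form of \cite[Theorem~2.1.12]{nesterov}.) Add the identity $\epsilon\|\hat x\|^2+\epsilon\|\delta\|^2=\epsilon\|x\|^2+2\ip{\hat x}{\epsilon\delta}$, take expectations, and use \eqref{eq:residual}:
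\begin{multline*}
\E\big[(\epsilon+\kappa)\|\hat x\|^2+h^{-1}\|g\|^2+(\epsilon-\zeta\tau)\|\delta\|^2\big]\\
\le\epsilon\|x\|^2+2\,\E\ip{\hat x}{\psi}.
\end{multline*}
Finally, Cauchy--Schwarz and the definition of $\ell$ give $\|\psi\|^2=\|g+\epsilon\delta\|^2\le\ell\,\big(h^{-1}\|g\|^2+(\epsilon-\zeta\tau)\|\delta\|^2\big)$.
\end{pf}

\begin{pf}{Proof of \textbf{Lemma}~\ref{lem:network}}
Put $s:=G\hat x+y$ and $\rho:=G\hat x-u$. By \eqref{eq:facts}, $s=\hat u+\hat y$. Moreover $\ip{\hat u}{\hat y}=\ip{\hat\theta}{\hat\lambda}\ge0$, because $\partial r$ is monotone and $0\in\partial r(0)$. Hence
\[
\hat U\le\|s\|^2=U-2\ip{\hat x}{\psi}-\|\rho\|^2,
\]
where the equality is checked by expansion. It remains to prove
\begin{equation}\label{eq:goal}
\eta\|s\|^2\le\eta(\sigma_u+2)\|\hat x\|^2+\ell^{-1}\|\psi\|^2+\|\rho\|^2 .
\end{equation}

Split $s=[s_1;s_2]$ and $\rho=[\rho_1;\rho_2]$ according to $G=[E_u;K]$. Then $\|s_1\|^2\le\sigma_u\|\hat x\|^2$, and
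\begin{gather*}
s_2=(w+\rho_2)+[0;\theta],\qquad \rho_2=K(\hat x-\mathbf 1\otimes\theta),\\
K^\top(w+\rho_2)=-\psi-E_u^\top\rho_1 .
\end{gather*}
As $w+\rho_2\in\operatorname{range}K$, the two bounds in \eqref{eq:spectral} give
\begin{align*}
\sqrt\sigma\,\|w+\rho_2\|&\le\|\psi\|+\sqrt{\sigma_u}\,\|\rho_1\|,\\
\sqrt n\,\|\theta\|&\le\|\hat x\|+\|\rho_2\|/\sqrt\sigma .
\end{align*}
Using $n\ge2$ and Cauchy--Schwarz, we obtain
\[
\|s_2\|^2\le\Big(\frac{\ell+\sigma_u+\frac12}{\sigma}+\frac1{4\eta}\Big)\Big(\frac{\|\psi\|^2}{\ell}+\|\rho\|^2+2\eta\|\hat x\|^2\Big).
\]
The first factor is at most $1/\eta$, which proves \eqref{eq:goal}.
\end{pf}

\begin{pf}{Proof of \textbf{Theorem}~\ref{thm:main}}
Let $n\ge2$; a lone agent is treated at the end. By \eqref{eq:eta}, each of $h$, $\epsilon_i^2/(\epsilon_i-\zeta\tau_i)$, $\mu\sigma_u$ and $\mu$ is at most $\mu\sigma/(5\eta)$. Since $7/10<3/4$, we have
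\begin{equation}\label{eq:two}
\begin{aligned}
\eta\big(\ell+\mu\sigma_u+\tfrac\mu2\big)&\le\tfrac34\mu\sigma,\\
\eta\big(\epsilon_{\max}+\mu(\sigma_u+2)\big)&\le\kappa,
\end{aligned}
\end{equation}
the second line being an entry of \eqref{eq:eta}. Normalize as in \eqref{eq:normal}, with $v=v^t$. The first line allows us to add \textit{Lemmas}~\ref{lem:agent} and~\ref{lem:network}. The terms in $\psi$ cancel, and the second line leaves $(1+\eta)\E[\|\hat x\|_\Gamma^2+\hat U]\le\|x\|_\Gamma^2+U$. In the original variables,
\begin{equation}\label{eq:sync}
(1+\eta)\,\E\|\hat v-v^\circ\|_\cH^2\le\|v-v^\circ\|_\cH^2 .
\end{equation}

Averaging over the refreshed blocks gives
\begin{multline*}
\E\|v^{t+1}-v^\star\|_{\cH P^{-1}}^2-\|v-v^\star\|_{\cH P^{-1}}^2\\
=\E\|\hat v-v^\star\|_\cH^2-\|v-v^\star\|_\cH^2 .
\end{multline*}
The last relation in \eqref{eq:facts} makes $\hat v-v$ $\cH$-orthogonal to $v^\star-v^\circ$, so $v^\star$ may be replaced by $v^\circ$ on the right. By \eqref{eq:sync}, the right side is then at most $-\frac\eta{1+\eta}\|v-v^\circ\|_\cH^2$. The theorem follows because
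\[
p_{\min}^{-1}\|v-v^\circ\|_\cH^2\ge\|v-v^\circ\|_{\cH P^{-1}}^2\ge\|v-v^\star\|_{\cH P^{-1}}^2 .
\]

If $n=1$, both lemmas hold with $\|\psi-\eta\hat x\|$ in place of $\|\psi\|$, so the same argument applies. Indeed, $\eta\le\kappa$, so expanding \eqref{eq:disc} and dividing by $h-\eta$ gives \eqref{eq:coercive} with $\|g-\eta\hat x\|$ in place of $\|g\|$. Also $\sigma=1$, $\sigma_u=0$ and $s=(1-\eta)\hat x-(\psi-\eta\hat x)-\rho$. Cauchy--Schwarz then gives the modified \eqref{eq:goal}, since $\frac12(1-\eta)^2+\eta\ell+\eta\le\frac12+\frac1{50}+\frac25<1$.
\end{pf}

\begin{pf}{Proof of \textbf{Corollary}~\ref{cor:rate}}
For $n\ge2$, the preceding proof uses $\eta$ only through \eqref{eq:two}, whose largest solution is the stated minimum. The function $\epsilon\mapsto\epsilon^2/(\epsilon-\zeta\tau_i)$ on $(\zeta\tau_i,\infty)$ attains its least value $4\zeta\tau_i$ at $\epsilon=2\zeta\tau_i$.
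\end{pf}

\end{document}
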